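# IMAGE-SIZE-INDEPENDENT CONVERGENCE BOUNDS FOR ALTERNATING MINIMIZATION IN TOTAL VARIATION DEBLURRING WITH A FINITE KERNEL AND BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating minimization algorithm of Wang, Yang, Yin and Zhang for isotropic total variation deblurring of periodic images. We fix the model parameters and a finitely supported kernel of unit sum, whose blur may be singular. The observation and the starting point are arbitrary, subject to a bound on their pixel values. With constants independent of the image size, we prove that the iterates stay bounded in the maximum norm and that the residual in the stopping rule is $O(k^{-1/2})$. An auxiliary variable that vanishes with margin $\omega$ is identified within $\exp(C/\omega^2)$ iterations, and an example with a two-pixel blur shows that this is sharp up to $C$. When the solution is unique, convergence is $q$-linear from the first iteration with factor $1-c\kappa$. Here $\kappa$ is the growth constant of the instance on the unit ball of the maximum norm, and the factor is optimal up to $c$.

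**Key words.** half-quadratic, image deblurring, isotropic total variation, finite convergence, maximum norm

**AMS subject classifications.** 68U10, 65K10, 65Y20, 90C25

## 1. Introduction

In this paper, we ask how the convergence of a standard deblurring algorithm depends on the number of pixels. Let $f\in\mathbb R^{n^2}$ be an observed $n\times n$ image, $K$ a blurring operator, and $D_iu\in\mathbb R^2$ the forward difference gradient of $u$ at pixel $i$. Wang, Yang, Yin and Zhang [17] approximate the total variation (TV) model by

$$
\min_{w,u}\ \sum_i\|\mathbf w_i\|+\frac\beta2\sum_i\|\mathbf w_i-D_iu\|^2+\frac\mu2\|Ku-f\|^2, \tag{1.1}
$$

and minimize over $w$ and $u$ in turn, at a cost of three FFTs per iteration. Combined with continuation on $\beta$, this is the FTVd method.

Their analysis has three parts [17, Theorems 3.4–3.6]. First, if $K$ and $D$ have no common null vector, the iterates $(w^k,u^k)$ converge to a solution $(w^*,u^*)$. Define the margins and index sets

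$$
\omega_i=\max\{1/\beta-\|D_iu^*\|,0\},\qquad L=\{i:\omega_i>0\},\qquad E=\{i:\omega_i=0\},
$$

and let $\omega=\min_{i\in L}\omega_i$, with $\omega=1/\beta$ if $L$ is empty. Second, $\mathbf w_i^k=0$ for all $i\in L$, except in at most $\|w^0-w^*\|^2/\omega^2$ iterations. Third, with $M=D^TD+(\mu/\beta)K^TK$ and $T=DM^{-1}D^T$,

$$
\|u^{k+1}-u^*\|_M\le\sqrt{\rho(T_{EE})}\,\|u^k-u^*\|_M\quad\text{for all large }k, \tag{1.2}
$$

and similar inequalities hold for $w^k$ and $Du^k$.

For an error of order one per pixel, $\|w^0-w^*\|^2$ has order $n^2$. Thus the bound on the transient phase grows with the image, and no rate is given during that phase. The factor in (1.2) can also equal one. The question of how many iterations are needed for images of different sizes is raised in [17, Section 5.5], where a nearly constant count is observed. We prove a size-independent bound on that count, and give size-independent forms of the finite and $q$-linear convergence theorems.

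**1.1. Notation.** Pixels are elements of $(\mathbb Z/n\mathbb Z)^2$, and $|i-j|$ is their periodic distance in the maximum norm. The matrix $D$ stacks the $D_i$. Its horizontal and vertical parts are $D^{(1)}$ and $D^{(2)}$, and $D_E$ consists of the blocks indexed by $E$. Thus $T_{EE}=D_EM^{-1}D_E^T$. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_M^2=v^TMv$. If $\chi$ is a scalar function of the pixel, $\chi v$ is the pixelwise product. The positive constants $c,C$ may change from line to line and never depend on $n$.

**1.2. Existing convergence results.** Eliminating $u$ turns the algorithm into a proximal gradient method for a group lasso problem. Linear convergence on each fixed instance therefore follows from the error bounds of Tseng [16] and Zhou and So [18]. The passage from quadratic growth to linear and $q$-linear rates is developed in [6, 2], and sharp local rates under nondegeneracy appear in [12]. Chaudhry, Monod and Yano [4] require growth conditions only on a set containing the trajectory. The usual such set, obtained from nonexpansiveness, is here a Euclidean ball of radius of order $n$.

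The identification bounds in [9, 12, 8] have the same form as the one in [17]. Nutini, Schmidt and Hare [14] obtain a logarithmic bound under strong convexity. Sublinear estimates for alternating minimization [1] and its accelerated variant [11] also involve the initial Euclidean distance. Jacobs, Léger, Li and Osher [10] obtain grid-independent rates for objective values with a different method. Such estimates control averages over the image, whereas both identification and the stopping rule of FTVd concern every pixel.

**1.3. Contributions.** Assume that $K$ is periodic convolution with a fixed finitely supported kernel of unit sum, that $\beta,\mu$ are fixed, and that $\|f\|_\infty,\|u^0\|_\infty\le B$. We do not assume invertibility of $K$, strict complementarity, or any model for the noise.

1. The iterates are bounded in the maximum norm, uniformly in $k$ and $n$, and $\|u^{k+1}-u^k\|_\infty\le C(k+1)^{-1/2}$ (Theorems 3.3 and 3.4). Hence FTVd stops after a number of iterations bounded independently of $n$ (Corollary 4.1).
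2. Each pixel $i\in L$ is identified permanently after $\exp(C/\omega_i^2)$ iterations (Theorem 3.5). This depends only on that pixel's own margin. Among size-independent bounds it is sharp up to $C$, already for a two-pixel blur (Theorem 5.1).
3. If the solution is unique, the three $q$-linear inequalities hold from the start, with factor $1-c\kappa$, and convergence is linear in the maximum norm (Theorem 3.7). The constant $\kappa>0$ depends on the instance and is at least $c\,\omega(1-\rho(T_{EE}))$. The factor is optimal up to $c$.

To our knowledge, no size-independent bound on the stopping time or the identification time was previously known for singular blurs and arbitrary bounded data.

**1.4. Organization.** Section 2 recalls the algorithm and credits the techniques we use. Section 3 contains the convergence analysis. Section 4 treats continuation, Section 5 gives lower bounds, and Section 6 concludes.

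## 2. The algorithm, optimality and related works

**2.1. The alternating minimization algorithm.** Put $\lambda=\mu/\beta$. Let $\mathcal P$ be the projection onto the disc of radius $1/\beta$ in $\mathbb R^2$, applied pixelwise. The iteration of [17] is

$$
w^{k+1}=Du^k-\mathcal P(Du^k),\qquad u^{k+1}=M^{-1}(D^Tw^{k+1}+\lambda K^Tf), \tag{2.1}
$$

with default starting point $u^0=f$. Part of our analysis allows the blur to vary in space.

ASSUMPTION 1. *Each row of $K$ sums to one and has $\ell^1$ norm at most $C_K$, and $K_{ij}=0$ for $|i-j|>m$, where $m\ge1$.*

ASSUMPTION 2. *$K$ is periodic convolution with a fixed real kernel $h$ supported in $[-m,m]^2$, with $\sum_jh_j=1$. Moreover $\|f\|_\infty,\|u^0\|_\infty\le B$, where $B\ge1$.*

The second assumption implies the first. Under Assumption 1, constants depend only on $m,C_K,\lambda$. Under Assumption 2, they depend only on $h,\beta,\mu,B$. Since $K$ preserves constant images, [17, Theorem 3.4] applies and the iterates converge to a solution, which we denote by $(w^*,u^*)$. We write

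$$
e^k=u^k-u^*,\qquad d^k=u^{k+1}-u^k.
$$

**2.2. Optimality conditions and local energies.** Define the vectors in $\mathbb R^3$

$$
A_iv=(D_iv;\sqrt\lambda(Kv)_i),\qquad p_i(u)=(\mathcal P(D_iu);\sqrt\lambda(Ku-f)_i).
$$

Then $M=A^TA$, and an image $u$ is optimal exactly when $A^Tp(u)=0$. Iteration (2.1) reads

$$
Md^k=-A^Tp(u^k)=-A^Tq^k,\qquad q^k=p(u^k)-p(u^*). \tag{2.2}
$$

Since $\mathcal P$ is firmly nonexpansive,

$$
\|p_i(u)-p_i(u')\|^2\le\langle p_i(u)-p_i(u'),A_i(u-u')\rangle. \tag{2.3}
$$

Let $\phi$ be the Huber function with $\nabla\phi=\mathcal P$. For $(b;s)\in\mathbb R^2\times\mathbb R$ set

$$
g_i(b;s)=\phi(D_iu^*+b)-\phi(D_iu^*)-\langle\mathcal P(D_iu^*),b\rangle+\tfrac12s^2,
\qquad J(e)=\sum_ig_i(A_ie).
$$

Thus $\beta J(e)$ is the optimality gap of (1.1) at $u^*+e$, after minimizing over $w$. Each $g_i$ is convex and nonnegative, vanishes at zero, and has a 1-Lipschitz gradient. Also $\nabla g_i(A_ie^k)=q_i^k$. Consequently

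$$
\tfrac12\|\nabla g_i(a)\|^2\le g_i(a)\le\langle\nabla g_i(a),a\rangle, \tag{2.4}
$$

$$
g_i(a+a')\le g_i(a)+\langle\nabla g_i(a),a'\rangle+\tfrac12\|a'\|^2\le2g_i(a)+\|a'\|^2. \tag{2.5}
$$

**2.3. Related works.** We regard (2.2) as a degenerate parabolic equation on the pixel grid. Energy estimates with exponential weights go back to Gaffney [7] and Davies [5]. Related decay estimates for optimization problems on graphs, under uniform second-order conditions, are given in [15]. The unweighted version of Lemma 3.2 is the discrete form of the regularizing effect of Brezis [3]. In Theorem 3.5 we first bound the time increment and then treat each time step as an elliptic problem, as Nečas and Šverák [13] do for parabolic systems. The logarithmic cutoff used there is classical in planar potential theory.

Energy estimates alone just fail to bound the iterates in the maximum norm. The additional ingredient in Theorem 3.4 is that the symbol of a finite kernel vanishes only on a null set.

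## 3. Convergence Analysis

We begin with weighted estimates, which lead to bounds on the steps and on the iterates. Finite and $q$-linear convergence follow from these.

Call a positive function $\chi$ an *$\varepsilon$-weight* if $|\log\chi_i-\log\chi_j|\le\varepsilon|i-j|$. The *standard weight* centered at $x$ is $\chi_i=e^{-\varepsilon|i-x|}$. For $0<\varepsilon\le1$ it satisfies $\|\chi\|\le\min\{C/\varepsilon,n\}$.

Under Assumption 1, $v_i-(Kv)_i=\sum_jK_{ij}(v_i-v_j)$. Hence, for every $\varepsilon$-weight with $\varepsilon\le1$,

$$
|v_i|\le|(Kv)_i|+C\sum_{|j-i|\le m}\|D_jv\|,\qquad c\|\chi v\|\le\|\chi Av\|\le C\|\chi v\|. \tag{3.1}
$$

PROPOSITION 3.1. *Under Assumption 1 there is $\varepsilon_0\in(0,1]$ with the following property. Let $\chi$ be an $\varepsilon$-weight with $0\le\varepsilon\le\varepsilon_0$, and let $Md=-A^Tq$. Then for every $v$,*

$$
\|\chi Ad\|\le(1+C\varepsilon)\|\chi q\|,\qquad
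|\langle\chi Av,\chi Ad+\chi q\rangle|\le C\varepsilon\|\chi Av\|\,\|\chi q\|, \tag{3.2}
$$

$$
\|\chi A(v+d)\|^2\le(1+C\varepsilon^2)\|\chi Av\|^2-2\langle\chi Av,\chi q\rangle+\tfrac32\|\chi q\|^2. \tag{3.3}
$$

*Proof.* Put $z=Ad+q$, so that $A^Tz=0$. Since $A$ has range $m$,

$$
\|\chi_i^2A_iv-A_i(\chi^2v)\|\le C\varepsilon\chi_i\sum_{|j-i|\le m}\chi_j|v_j|.
$$

Together with (3.1), this gives

$$
|\langle\chi Av,\chi z\rangle|=|\langle\chi^2Av-A(\chi^2v),z\rangle|\le C\varepsilon\|\chi Av\|\,\|\chi z\|.
$$

Taking $v=d$ yields $\|\chi Ad\|\le\|\chi q\|+C\varepsilon(\|\chi Ad\|+\|\chi q\|)$. For small $\varepsilon_0$ this proves the first inequality in (3.2), and then the second. Expanding the left side of (3.3), we bound it by

$$
\|\chi Av\|^2-2\langle\chi Av,\chi q\rangle+C\varepsilon\|\chi Av\|\,\|\chi q\|+\tfrac54\|\chi q\|^2.
$$

Young's inequality completes the proof. $\square$

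The loss in (3.3) is of second order in $\varepsilon$. We may therefore localize $k$ iterations to a window of side about $\sqrt k$.

LEMMA 3.2. *Under Assumption 1, let $\chi$ be an $\varepsilon$-weight with $\varepsilon\le\varepsilon_0$, and put*

$$
X_k=\|\chi Ae^k\|^2,\qquad J_k=\sum_i\chi_i^2g_i(A_ie^k),\qquad Y_k=\|\chi Ad^k\|^2.
$$

*Then, with $\varrho=1+C\varepsilon^2$,*

$$
X_{k+1}\le\varrho X_k-\tfrac12J_k,\qquad J_{k+1}\le\varrho J_k-\tfrac14Y_k,\qquad Y_{k+1}\le\varrho Y_k. \tag{3.4}
$$

*Proof.* Apply (3.3) with $v=e^k$ and $q=q^k$. By (2.3) and (2.4), its last two terms sum to at most $-\frac12\langle\chi Ae^k,\chi q^k\rangle\le-\frac12J_k$. This is the first inequality. The third follows in the same way with $v=d^k$ and $q=p(u^{k+1})-p(u^k)$.

For the second, use (2.5), then (3.2) with $v=d^k$, and then (2.4):

$$
J_{k+1}\le J_k+\langle\chi q^k,\chi Ad^k\rangle+\tfrac12Y_k\le J_k-\tfrac12Y_k+C\varepsilon\sqrt{Y_kJ_k}.
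$$

Now apply Young's inequality. $\square$

THEOREM 3.3 (Decay of the steps). *Under Assumption 1, for all $f$, $u^0$ and $k\ge0$,*

$$
\|u^{k+1}-u^k\|_\infty\le\frac{C}{\sqrt{k+1}}\|u^0-u^*\|_\infty. \tag{3.5}
$$

*The same bound holds for $\|\chi Ad^k\|$, where $\chi$ is any standard weight with $\varepsilon=\varepsilon_0/\sqrt{k+1}$.*

*Proof.* For this weight, $\varrho^{k+1}\le C$. Write $\tilde J_j=\varrho^{-j}J_j$ and $\tilde Y_j=\varrho^{-j}Y_j$. Both sequences are nonincreasing by (3.4). With $l=\lfloor k/2\rfloor$, summing the first two inequalities of (3.4) after the same rescaling gives

$$
(l+1)\tilde J_l\le2\varrho X_0,\qquad(k-l+1)\tilde Y_k\le4\varrho\tilde J_l.
$$

Hence $Y_k\le CX_0/(k+1)^2$. On the other hand, $X_0\le C\|\chi\|^2\|e^0\|_\infty^2\le C(k+1)\|e^0\|_\infty^2$. If $x$ is the center of the weight, then $|d_x^k|^2\le CY_k$ by (3.1). Since $x$ is arbitrary, (3.5) follows. $\square$

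THEOREM 3.4 (Uniform boundedness). *Under Assumption 2 there is $U=U(h,\beta,\mu,B)$ such that $\|u^k\|_\infty\le U$ for all $k$ and $n$. In particular, $\|u^*\|_\infty\le U$.*

*Proof.* In this proof $c,C$ do not depend on $B$ or $U$. We choose $U\ge B$ at the end and argue by induction. Suppose that $\|u^j\|_\infty\le U$ for $j\le k$. Fix a pixel $x$, and let $\chi$ be the standard weight centered at $x$ with $\varepsilon=c_1U^{-1/2}$, where $c_1\le\varepsilon_0/2$ is small.

*Step 1: a weighted bound.* For $j\le k$ write $p(u^j)=s-b$, where $s=(\mathcal P(Du^j);\sqrt\lambda Ku^j)$ and $b=(0;\sqrt\lambda f)$. Put $Q=\langle\chi Au^j,\chi s\rangle$. Since $\mathcal P(a)=\min\{1,1/(\beta\|a\|)\}\,a$, we have

$$
Q\ge\|\chi s\|^2,\qquad Q\ge\frac cU\|\chi Au^j\|^2.
$$

Also $\langle\chi Au^j,\chi b\rangle=\langle\chi s,\chi b\rangle$. For $v=u^j$ and $q=s-b$, the last two terms of (3.3) therefore equal

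$$
-2Q+\tfrac32\|\chi s\|^2-\langle\chi s,\chi b\rangle+\tfrac32\|\chi b\|^2\le-\tfrac14Q+\tfrac52\|\chi b\|^2.
$$

For small $c_1$ we obtain

$$
\|\chi Au^{j+1}\|^2\le(1-c/U)\|\chi Au^j\|^2+CB^2\|\chi\|^2.
$$

Summing the geometric series gives

$$
\|\chi u^j\|\le CB\sqrt U\min\{\sqrt U,n\},\qquad j\le k+1. \tag{3.6}
$$

This bounds $|u_x^{k+1}|$ by $CBU$. It remains to replace $CB$ by a number at most one.

*Step 2: the linear part.* Write (2.1) as

$$
u^{j+1}=Hu^j+r^j,\qquad H=M^{-1}D^TD,\qquad Mr^j=\lambda K^Tf-D^T\mathcal P(Du^j).
$$

By (3.1) and (3.2), applied with standard weights of rate $\varepsilon_0$, we have $\|r^j\|_\infty\le CB$. Inequality (3.3) with $q=(0;\sqrt\lambda Kv)$ shows that

$$
\|\zeta AHv\|^2\le(1+C\delta^2)\|\zeta Av\|^2 \tag{3.7}
$$

for every $\delta$-weight $\zeta$ with $\delta\le\varepsilon_0$. Standard weights with $\delta=\varepsilon_0/\sqrt{l+1}$ then give $\|H^lv\|_\infty\le C\sqrt{l+1}\,\|v\|_\infty$. Thus, for any integer $t\ge1$,

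$$
\begin{aligned}
\|u^{k+1}\|_\infty&\le CBt^{3/2}&&\text{if }k+1<t,\\
\|u^{k+1}-H^tu^{k+1-t}\|_\infty&\le CBt^{3/2}&&\text{if }k+1\ge t.
\end{aligned} \tag{3.8}
$$

*Step 3: spreading.* The matrix $H$ is a symmetric convolution with symbol

$$
\vartheta(\xi)=\frac{|\hat D(\xi)|^2}{|\hat D(\xi)|^2+\lambda|\hat h(\xi)|^2},\qquad|\hat D(\xi)|^2=4\sin^2\frac{\xi_1}2+4\sin^2\frac{\xi_2}2.
$$

Since $\hat h(0)=1$, this symbol is continuous with values in $[0,1]$. It is less than one almost everywhere, because $\hat h$ is a nonzero trigonometric polynomial.

Let $G$ be the column of $H^t$ with index $x$. By Parseval's identity, $\|G\|^2$ is the average of $\vartheta^{2t}$ over the $n\times n$ frequency grid. Given $\eta>0$, dominated convergence and convergence of Riemann sums provide $t$ and $n_0$ such that $\|G\|\le\eta^2$ for $n\ge n_0$.

If $t\varepsilon^2\le1$, then (3.7) with $\zeta=\chi^{-2}$ gives $\|\chi^{-2}G\|\le C$. Hence $\|\chi^{-1}G\|^2\le\|G\|\,\|\chi^{-2}G\|\le C\eta^2$. For $n\ge n_0$ and $k+1\ge t$, it follows from (3.6) that

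$$
|(H^tu^{k+1-t})_x|\le\|\chi^{-1}G\|\,\|\chi u^{k+1-t}\|\le C_1\eta BU,
$$

where $C_1$ does not depend on $\eta$ or $t$.

Choose $\eta=1/(2C_1B)$, which fixes $t$ and $n_0$. Then choose $U\ge B$ so large that $t\varepsilon^2\le1$, $CBt^{3/2}\le U/2$ and $CBn_0\sqrt U\le U$. We get $|u_x^{k+1}|\le U$ from (3.8) if $n\ge n_0$, and from (3.6) if $n<n_0$. This closes the induction. $\square$

We next prove finite convergence. The solution need not be unique.

THEOREM 3.5 (Finite convergence). *Under Assumption 2, the following hold.*

1. *For $k\ge2$,*
$$
\max_i\|\mathcal P(D_iu^k)-\mathcal P(D_iu^*)\|+\|K(u^k-u^*)\|_\infty\le\frac C{\sqrt{\log k}}.
$$
2. *For each $i\in L$, we have $\mathbf w_i^{k+1}=\mathbf w_i^*=0$ for all $k\ge\exp(C/\omega_i^2)$.*
3. *For all $k\ge\exp(C/\omega^2)$, we have $\|u^{k+1}-u^*\|_M\le\rho(T_{EE})\|u^k-u^*\|_M$.*

*Proof.* Fix $x$ and $k\ge2$, and drop the index $k$ from $e,d,q$. By Theorem 3.4, all entries of $e$ and $q$ are bounded by $C$. With $R=k^{1/4}$, set

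$$
\psi_i=\max\Big\{1-\frac{\log(1+|i-x|)}{\log(1+R)},0\Big\},\qquad\sigma_i=\max_{|j-i|\le m}|\psi_j-\psi_i|.
$$

Then $\sigma_i\le C/((1+|i-x|)\log k)$, and $\sigma_i=0$ for $|i-x|>R+m$. Hence $\|\sigma\|^2\le C/\log k$. Moreover

$$
\|A_i(\psi^2e)-\psi_i^2A_ie\|\le C(\psi_i\sigma_i+\sigma_i^2).
$$

By (2.2), $\langle q,A(\psi^2e)\rangle=-\langle Ad,A(\psi^2e)\rangle$. The vector $A(\psi^2e)$ has norm at most $CR$ and is supported within distance $R+m$ of $x$. On that set the weight of Theorem 3.3 is at least $c$, so this inner product is at most $CRk^{-1/2}$ in absolute value. Using (2.3),

$$
\|\psi q\|^2\le\langle\psi q,\psi Ae\rangle\le C\|\psi q\|\,\|\sigma\|+C\|\sigma\|^2+Ck^{-1/4}.
$$

Thus $\|q_x\|^2\le\|\psi q\|^2\le C/\log k$, which proves part 1.

Once the bound in part 1 is less than $\omega_i$, the point $\mathcal P(D_iu^k)$ lies in the open disc. It then equals $D_iu^k$, so $\mathbf w_i^{k+1}=0$. This proves part 2.

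In part 3, $\Delta w=w^{k+1}-w^*$ vanishes on $L$, and $e^{k+1}=M^{-1}D^T\Delta w$. Shrinkage is nonexpansive and $\|D_EM^{-1/2}\|^2=\rho(T_{EE})$. Therefore

$$
\|e^{k+1}\|_M^2\le\rho(T_{EE})\|\Delta w\|^2\le\rho(T_{EE})\|D_Ee^k\|^2\le\rho(T_{EE})^2\|e^k\|_M^2.\qquad\square
$$

The global linear rate is governed by

$$
\kappa=\inf\big\{J(e)/\|e\|^2:\ 0<\|e\|_\infty\le1\big\}. \tag{3.9}
$$

Clearly $\kappa\le C$. The next proposition bounds $\kappa$ from below. Its last assertion is a form of the known quadratic growth of the group lasso [16, 18], and we include a short proof.

PROPOSITION 3.6. *Under Assumption 2, whenever $\|e\|_\infty\le2U$,*

$$
g_i(A_ie)\ge c\,\big(\omega_i\|D_ie\|^2+\det(D_iu^*,D_ie)^2+(Ke)_i^2\big). \tag{3.10}
$$

*Consequently*

$$
\kappa\ge c\min_{\|v\|=1}\Big\{\sum_i\big(\omega_i\|D_iv\|^2+\det(D_iu^*,D_iv)^2\big)+\|Kv\|^2\Big\}\ge c'\omega\,(1-\rho(T_{EE})). \tag{3.11}
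$$

*If (1.1) has a unique solution, then $\kappa>0$.*

*Proof.* Put $b=D_iu^*$ and $a=D_ie$. Both are bounded by $C$. The Huber part of $g_i(A_ie)$ equals

$$
\int_0^1(1-t)\,a^T\mathcal P'(b+ta)\,a\,dt.
$$

The form $a^T\mathcal P'(y)a$ equals $\|a\|^2$ inside the disc and $\det(y,a)^2/(\beta\|y\|^3)$ outside. Since $\det(b+ta,a)=\det(b,a)$, it is at least $c\det(b,a)^2$ along the segment. It equals $\|a\|^2$ for $t<c\,\omega_i$. This proves (3.10) and the first inequality in (3.11). The second follows from

$$
\|D_Lv\|^2+\lambda\|Kv\|^2=\|v\|_M^2-\|D_Ev\|^2\ge(1-\rho(T_{EE}))\|v\|_M^2.
$$

Suppose that the solution is unique and $\kappa=0$. A minimizing sequence $e_l$ in (3.9) must tend to zero. Let $v$ be a limit point of $e_l/\|e_l\|$. By (3.10), $Kv=0$, $D_iv=0$ on $L$, and $D_iv$ is a multiple of $D_iu^*$ on $E$.

If $\|D_iu^*\|=1/\beta$, that multiple cannot be negative. Otherwise $D_i(u^*+e_l)$ would lie in the disc along a subsequence, giving $J(e_l)\ge\frac12\|D_ie_l\|^2$ and contradicting $J(e_l)/\|e_l\|^2\to0$. Hence $p(u^*+tv)=p(u^*)$ for small $t>0$, which contradicts uniqueness. $\square$

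THEOREM 3.7 (Global $q$-linear convergence). *Let Assumption 2 hold and let (1.1) have a unique solution. With $\theta=1-c\kappa$, the iterates satisfy*

1. *$\|w^{k+1}-w^*\|\le\theta\|w^k-w^*\|$ for all $k\ge1$;*
2. *$\|D(u^{k+1}-u^*)\|\le\theta\|D(u^k-u^*)\|$ for all $k\ge0$;*
3. *$\|u^{k+1}-u^*\|_M\le\theta\|u^k-u^*\|_M$ for all $k\ge0$;*
4. *$\|u^k-u^*\|_\infty\le C\kappa^{-1/2}\theta^k$ for all $k\ge0$.*

*In particular, for $i\in L$ we have $\mathbf w_i^{k+1}=0$ whenever $k\ge C\kappa^{-1}\log(2+1/(\kappa\omega_i))$.*

*Conversely, there is a starting point with $0<\|u^0-u^*\|_\infty\le1$ from which at least $c/\kappa$ iterations are needed to halve the error in the $M$-norm.*

*Proof.* By convexity, for $\|e\|_\infty\le2U$,

$$
J(e)\ge2U\,J\big(e/(2U)\big)\ge\frac\kappa{2U}\|e\|^2. \tag{3.12}
$$

Theorem 3.4 makes this applicable to every $e^k$.

Put $s=\mathcal P(Du^k)-\mathcal P(Du^*)$ and $\Delta w=w^{k+1}-w^*=De^k-s$. The vector $Ae^{k+1}$ is the orthogonal projection of $(\Delta w;0)$ onto the range of $A$. Since $\|s\|^2\le\langle s,De^k\rangle$,

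$$
\|e^{k+1}\|_M^2+\|\Delta w-De^{k+1}\|^2+\lambda\|Ke^{k+1}\|^2=\|\Delta w\|^2\le\|De^k\|^2-\langle s,De^k\rangle. \tag{3.13}
$$

The right side equals $\|e^k\|_M^2-\langle q^k,Ae^k\rangle$, which is at most $\|e^k\|_M^2-J(e^k)$. Hence

$$
\|e^{k+1}\|_M^2\le\|w^{k+1}-w^*\|^2\le(1-c\kappa)\|e^k\|_M^2,
$$

and parts 1 and 3 follow.

For part 2, apply (2.5) with $a=(D_ie^k;0)$ and $a+a'=A_ie^{k+1}$. Then use (2.4) and (3.13):

$$
\begin{aligned}
J(e^{k+1})&\le4\langle s,De^k\rangle+2\|\Delta w-De^{k+1}\|^2+\lambda\|Ke^{k+1}\|^2\\
&\le4\big(\|De^k\|^2-\|De^{k+1}\|^2\big).
\end{aligned}
$$

The left side is at least $c\kappa\|De^{k+1}\|^2$ by (3.12), which proves part 2.

For part 4 we localize (3.12). Let $\chi$ be a standard weight with $0<\varepsilon\le\varepsilon_0$. For each pixel $y$ let $\psi_i^y=\max\{1-\varepsilon|i-y|,0\}$. We have $g_i(ta)\le g_i(a)$ for $0\le t\le1$, so (3.12) and (2.5) give

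$$
c\kappa\|\psi^ye^k\|^2\le J(\psi^ye^k)\le\sum_{|i-y|\le1/\varepsilon+2m}\big(2g_i(A_ie^k)+C\varepsilon^2(e_i^k)^2\big).
$$

Multiply by $\chi_y^2$ and sum over $y$. In this range $\chi_i$ and $\chi_y$ are comparable. So are the numbers of pixels in balls of radii $1/\varepsilon+2m$ and $1/(2\varepsilon)$, and $\psi^y\ge\frac12$ on the smaller ball. It follows that

$$
J_k\ge(c\kappa-C\varepsilon^2)\|\chi e^k\|^2.
$$

Take $\varepsilon$ to be a small constant multiple of $\sqrt\kappa$. Then (3.4) gives $X_{k+1}\le(1-c\kappa)X_k$, while $X_0\le C/\kappa$. The center of the weight is arbitrary, so part 4 follows. The identification bound holds because $\|D_ie^k\|<\omega_i$ implies $\mathbf w_i^{k+1}=0$.

For the converse, choose $e^0$ with $0<\|e^0\|_\infty\le1$ and $J(e^0)\le2\kappa\|e^0\|^2$. Lemma 3.2 with $\chi\equiv1$ yields

$$
\|e^k-e^0\|_M^2\le k\sum_{j<k}Y_j\le4kJ(e^0)\le Ck\kappa\|e^0\|_M^2.
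$$

Halving the error therefore requires $k\ge c/\kappa$. $\square$

The determinants in (3.11) reflect the curvature of the isotropic norm, which $\rho(T_{EE})$ does not see. Each pixel also enters with its own margin.

For example, suppose that the $m$-neighborhood $\mathcal N$ of $\{i:\omega_i<\bar\omega\}$ splits into pieces that are more than $2m$ apart, each contained in a square of side $R<n-2m$. Here $0<\bar\omega\le1/\beta$. The first inequality in (3.1) controls $v$ outside $\mathcal N$. Convolution with $h$ is injective on arrays supported in a square of side $R$, which then controls $v$ on each piece. Thus $\kappa\ge c(R)\bar\omega$, and the whole linear rate is independent of $n$ even if $K$ is singular.

## 4. The Continuation Scheme

The stopping rule [17, (2.10)] compares a tolerance $\mathrm{tol}$ with the largest of the quantities

$$
\Big\|\frac{\mathbf w_i}{\beta\|\mathbf w_i\|}+\mathbf w_i-D_iu\Big\|\quad(\mathbf w_i\ne0),\qquad\|D_iu\|-\frac1\beta\quad(\mathbf w_i=0),
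$$

and $\|\beta D^T(Du-w)+\mu K^T(Ku-f)\|_\infty$. FTVd starts from $f$ and runs (2.1) until this rule is met, for $\beta=\beta_0,2\beta_0,\dots$ up to $\beta_{\max}$. Each stage starts from the previous output.

COROLLARY 4.1. *Let $K$ and $f$ be as in Assumption 2, and let $0<\mathrm{tol}\le1$. Then FTVd stops after at most $C\,\mathrm{tol}^{-2}$ inner iterations in total, where $C$ depends only on $h,\mu,B,\beta_0,\beta_{\max}$. For fixed parameters its cost is $O(n^2\log n)$ arithmetic operations.*

*Proof.* At $(w^{k+1},u^{k+1})$ the third quantity vanishes. If $\mathbf w_i^{k+1}\ne0$, the first equals $\|D_id^k\|$. Otherwise $\|D_iu^k\|\le1/\beta$, and the second is at most $\|D_id^k\|$.

By Theorem 3.4 and induction over the finitely many stages, all starting points and limits are bounded independently of $n$ and $\mathrm{tol}$. Theorem 3.3 then bounds the length of each stage by $C\,\mathrm{tol}^{-2}$. $\square$

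By comparison, the classical Euclidean estimate $\|d^k\|\le C\|e^0\|/(k+1)$ gives a count of order $n/\mathrm{tol}$.

## 5. Lower Bounds

Throughout this section $\beta=\mu=1$, and pixels are written as $(x,y)$.

**5.1. The identification time.** In the following example, one pixel is weakly coupled to an oscillation that fills a half plane and is invisible to the blur.

THEOREM 5.1. *Let $(Ku)(x,y)=\frac12(u(x,y)+u(x+1,y))$. There are absolute constants $B,c>0$ with the following property. For arbitrarily small $\omega>0$ and every sufficiently large odd multiple $n$ of 3, there are $f,u^0$ with $\|f\|_\infty,\|u^0\|_\infty\le B$ such that $L$ consists of one pixel $o$, with margin $\omega$, and*

$$
\mathbf w_o^{k+1}\ne0\qquad\text{for all }0\le k\le\exp(c/\omega^2).
$$

*Thus parts 1 and 2 of Theorem 3.5 are sharp up to their constants.*

*Proof.* Let $|x|,|y|\le(n-1)/2$ and $o=(0,0)$. Let $N$ be a large absolute constant, fixed at the end, and let $\delta>0$ be small relative to $1/N$. Put $\alpha=N\delta$ and $t=(1-\alpha)/2$. Constants in the estimates below do not depend on $N$ or $\delta$.

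*The instance.* Let $\Delta$ be the forward difference in $x$. Start with the 3-periodic function taking the values $0,8,4$ at $x=0,1,2$. Lower its value at the single point $x=2$ by $s$, and call the result $V$. Put $W=V+t\Delta V$, and choose $s$ so that $\Delta W(0)=1+\delta$. Then $s\to2$ as $\delta\to0$. All values of $\Delta V$, and all other values of $\Delta W$, have modulus at least $3/2$.

Define $u^*(x,y)=V(x)$ for $y<0$ and $u^*(x,y)=W(x)$ for $y\ge0$, and then add $2\delta$ at $o$. We get $D_ou^*=(1-\delta,-2\delta)$. Hence $L=\{o\}$ and $\omega=\delta+O(\delta^2)$.

Since $n$ is odd, $K$ is invertible, and $u^*$ is the unique solution for

$$
f=Ku^*+K^{-T}D^T\mathcal P(Du^*).
$$

Each image row of $D^T\mathcal P(Du^*)$ is bounded and is 3-periodic apart from boundedly many entries. The operator $K^{-T}$ acts row by row, with entries $\pm1$, and is uniformly bounded on 3-periodic rows. Therefore $\|f\|_\infty\le C$.

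Set $u^0=u^*+e^0$, where

$$
e^0(x,y)=-\frac{(-1)^x}{10}\quad(y<0),\qquad e^0(x,y)=-\frac{\alpha(-1)^x}{10}\quad(y\ge0).
$$

Assumption 2 holds with an absolute $B$.

*The initial energy.* Consider pixels off the two seams $x=(n-1)/2$ and $y=(n-1)/2$. There $(Ke^0)_i=0$. Except at $o$ and $(0,-1)$, the vectors $D_iu^*$ and $D_ie^0$ are parallel: to $(1,t)$ in the row $y=-1$, and to $(1,0)$ elsewhere. At these pixels $\mathcal P$ is constant on the segment from $D_iu^*$ to $D_iu^0$, so $g_i(A_ie^0)=0$.

At $(0,-1)$ the segment lies outside the disc, and its points make angles $O(\delta)$ with $D_ie^0$. Thus $g_i(A_ie^0)=O(\delta^2)$. At $o$ we have $D_oe^0=(N\delta/5,0)$, and the first component of $\mathcal P$ increases by at most $\delta$ along the segment. Thus $g_o(A_oe^0)\le N\delta^2/5$.

Fix $k$ with $\log(k+2)\le\alpha^{-2}$. Use the standard weight centered at $o$ with $\varepsilon=\varepsilon_0/\sqrt{k+1}$. For large $n$, uniformly over these $k$, the seams contribute at most $\delta^2$ to $J_0$. Therefore $J_0\le C\Theta^2$, where $\Theta=\sqrt N\delta$.

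*The displacement.* Lemma 3.2 gives $J_k+\sum_{j<k}Y_j\le C\Theta^2$. Put $z=u^k-u^0$. Using the Cauchy–Schwarz inequality, and applying (3.10) to $e^k$ and $e^0$, we obtain

$$
\|\chi z\|\le C\sqrt k\,\Theta,\qquad\sum_i\chi_i^2\big(\det(D_iu^*,D_iz)^2+(Kz)_i^2\big)\le C\Theta^2. \tag{5.1}
$$

Write $z(x,y)=(-1)^xZ(x,y)$. The terms $(Kz)_i$ control the horizontal differences of $Z$. The determinants control its vertical differences within the half plane $y\le-1$. So the Dirichlet energy of $Z$ in that half plane, within distance $8\sqrt{k+1}$ of $o$, is at most $C\Theta^2$.

Let $Z_l$ be the mean of $Z$ over the square $2^l\le x,-y<2^{l+1}$. By the Poincaré inequality, $|Z_{l+1}-Z_l|^2$ is at most $C$ times the energy in the square $2^l\le x,-y<2^{l+2}$. These larger squares have bounded overlap. For the first $l$ with $2^l\ge\sqrt{k+1}$, the first bound in (5.1) gives $|Z_l|\le C\Theta$. Since $Z_0=Z(1,-1)$, the Cauchy–Schwarz inequality yields

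$$
|Z(1,-1)|\le C\Theta\sqrt{\log(k+2)}.
$$

The determinant at $(1,-1)$ in (5.1) gives

$$
\big|Z(1,0)-Z(1,-1)+t\big(Z(2,-1)+Z(1,-1)\big)\big|\le C\Theta.
$$

Horizontal differences of $Z$ near $o$ are at most $C\Theta$, and $1-2t=\alpha$. Consequently

$$
|D^{(1)}z(o)|=|Z(1,0)+Z(0,0)|\le C\Theta\big(1+\alpha\sqrt{\log(k+2)}\big)\le C\sqrt N\delta.
$$

For sufficiently large $N$ we conclude that

$$
D^{(1)}u^k(o)\ge1-\delta+N\delta/5-C\sqrt N\delta>1.
$$

Hence $\mathbf w_o^{k+1}\ne0$ and $\|\mathcal P(D_ou^k)-\mathcal P(D_ou^*)\|\ge\omega$ whenever $\log(k+2)\le(N\delta)^{-2}$. This proves both assertions. $\square$

**5.2. The decay of the steps.** The exponent in Theorem 3.3 is optimal for the class of blurs covered by that theorem.

PROPOSITION 5.2. *Under Assumption 1 with $m=C_K=1$, the factor $C/\sqrt{k+1}$ in (3.5) cannot be replaced by a sequence $\epsilon_k=o(k^{-1/2})$ that is independent of $n$, $K$, $f$ and $u^0$.*

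*Proof.* Suppose that it can. Let $n$ be even and $0\le x,y<n$. If $K$ is invertible, every image is the solution for some $f$. Take $u^*=s(-1)^x$ and let $s\to\infty$. The error recursion then tends to $e\mapsto He$, with $H=M^{-1}D^TD$. Hence

$$
\|H^{k+1}e-H^ke\|_\infty\le\epsilon_k\|e\|_\infty. \tag{5.2}
$$

Approximating $K$ by $(1-\tau)K+\tau I$ extends (5.2) to singular $K$ in the class.

Form a tree with root $o=(0,0)$. The parent $i'$ of $i=(x,y)$ is $(x-1,y)$ if $x>0$, and $(0,y-1)$ if $x=0<y$. Let $\nu_i=1$ for $x>0$, let $\nu_i=\sqrt n$ for $x=0<y$, and let $\nu_o=n$. Define

$$
(Kv)_i=\frac{\nu_{i'}v_i+\nu_iv_{i'}}{\nu_i+\nu_{i'}}\quad(i\ne o),\qquad(Kv)_o=(Kv)_{(0,1)}.
$$

The null space of $K$ is spanned by $z_i=(-1)^{x+y}\nu_i$, and $\|z\|_M^2\le Cn^2$.

Writing $v_i=z_iV_i$, we have $|(Kv)_i|\ge\frac12\nu_i|V_i-V_{i'}|$ for $i\ne o$. Summing along the tree gives

$$
|V(0,y)-V_o|^2\le4\|Kv\|^2,\qquad|V(x,y)-V(0,y)|^2\le4n\sum_{x'}(Kv)(x',y)^2.
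$$

Therefore $\|v-V_oz\|^2\le Cn^2\|Kv\|^2$. The matrix $H=I-M^{-1}K^TK$ is self-adjoint in the $M$-inner product, so its spectrum on the $M$-orthogonal complement of $z$ lies in $[0,1-c/n^2]$.

Take $e=(-1)^{x+y}$. Then $\|e\|_M\le Cn$ and $e^TMz=8\sum_i\nu_i\ge8n^2$. Thus the $M$-orthogonal projection of $e$ onto $z$ is $az$ with $a\ge c$, and

$$
(H^ke)_o\ge cn-Cn\exp(-ck/n^2).
$$

For $k=C'n^2$, with $C'$ a large integer, the right side is at least $cn/2$. But (5.2) bounds the left side by $1+\sum_{j<k}\epsilon_j=o(n)$, a contradiction. $\square$

## 6. Concluding remarks

For a fixed finite kernel, fixed parameters and bounded data, we have bounded the stopping time of FTVd and the identification time of each pixel independently of the image size. When the solution is unique, $q$-linear convergence starts at the first iteration, and its rate is determined up to constants by $\kappa$.

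The results have limits. The constants are not optimized, and we have not tracked their dependence on $\beta$ and $B$. They explain why iteration counts stay bounded as images grow, but not why the counts in [17] are so small. The identification bound $\exp(C/\omega_i^2)$ improves on that of [17] only for sufficiently large images. The constant $\kappa$ can tend to zero along a sequence of instances, as Theorems 3.7 and 5.1 together imply. Finally, Proposition 5.2 uses a spatially varying blur and unbounded data. We have not determined the best exponent in (3.5) for a fixed convolution kernel.
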